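# A SHORT PROOF OF WASSERSTEIN CONTRACTION FOR NOISE INTRINSIC FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal-dual federated learning with Langevin updates is modelled by a stochastic differential equation (SDE) in which only the local parameters receive noise. The main theorem of the paper that introduced this model states that its laws contract exponentially in a Wasserstein distance, even for non-convex losses. We give a short, self-contained proof. We reflect the noise in proportion to the share of the distance carried by the noisy coordinate, and we weight the profile $1-e^{-kr}$ by a quadratic form. One drift inequality then proves the theorem, with no approximating couplings and no division into regions. The rate is explicit, the cost is a true metric, and all positive values of the algorithm's parameters are allowed.

## 1 INTRODUCTION

In federated learning, several nodes train a common model without pooling their data. The FedPD algorithm (Zhang et al., 2020) ties the local models to a server model through an augmented Lagrangian. The paper *A Stochastic Gradient Langevin Dynamics Algorithm for Noise Intrinsic Federated Learning* (Anonymous), which we call the source, replaces the local optimization step by Langevin sampling. Its main result, Theorem 5.2, asserts that the resulting SDE contracts a Wasserstein distance by the factor $e^{-ct}$ at every time $t\ge0$.

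The argument in the source follows Eberle et al. (2019a), and its length has three causes.

Firstly, reflection must be switched off near a subspace. This is done with a cutoff, whose error has to be estimated and sent to zero.

Secondly, the cost is built from a truncated concave function given by nested integrals. This calls for the Itô–Tanaka formula, and the triangle inequality is not established.

Thirdly, the drift is estimated separately in three regions, and each region imposes its own condition on the rate.

We know of no other proof for this SDE, but several works treat related systems. Burger et al. (2024) prove contraction for primal-dual Langevin dynamics under strong convexity. Schuh (2024) obtains a true metric for kinetic Langevin dynamics by gluing two distances, under a two-point dissipativity condition and with approximating couplings. Monmarché (2026) extends the coupling method to a general class of degenerate diffusions, for unweighted costs and with a prefactor. Huang & Li (2026) obtain prefactor one for superlinear forces, using regularized couplings, an integral profile and localized estimates. Harris' theorem (Hairer & Mattingly, 2011) has a short proof, but it needs a minorization estimate and gives contraction at a fixed time step, rather than prefactor one at all times.

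Our proof keeps several known ideas. Reflection coupling is due to Lindvall & Rogers (1986). Multiplying a distance by a Lyapunov weight comes from Hairer et al. (2011) and Eberle et al. (2019b), and the latter also use log-Lipschitz weights. Choosing coordinates in which the noiseless variables are stable, and adding their norms, follows Eberle et al. (2019a). Bounded concave profiles of exponential type appear with Lyapunov weights in Porretta (2024). Our Lyapunov function has the primal-dual cross term of Qu & Li (2019).

We make two contributions.

- We remove all three complications. A scale-invariant reflection replaces the cutoff. The profile $1-e^{-kr}$ replaces the integrals and yields the triangle inequality. The monotonicity of $u/(e^u-1)$ replaces the three regions.
- We prove the theorem under fewer hypotheses. Some change is needed here, because the hypotheses printed in the source contradict one another. We also show that the formula for the rate in the source's appendix fails once its boundedness hypothesis is deleted, and we supply a valid rate.

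## 2 PRELIMINARIES

### 2.1 NOTATION FOR FEDERATED LEARNING

There are $N$ nodes. Node $i$ has a loss $F_i\in C^1(\mathbb R^M)$, a parameter $x_i$ and a dual variable $\lambda_i$. The server holds $x_0$. Put $n=NM$ and

$$x=(x_1,\dots,x_N),\qquad y=(x_0,\dots,x_0),\qquad \lambda=(\lambda_1,\dots,\lambda_N),\qquad U(x)=\sum_iF_i(x_i).$$

Let $J$ be the orthogonal projection of $\mathbb R^n$ that replaces every block by the average of the $N$ blocks. The state is $w=(x,y,\lambda)\in\mathbb R^n\times J\mathbb R^n\times\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm. A label such as (S39) refers to equation (39) of the source.

### 2.2 WASSERSTEIN DISTANCE AND STOCHASTIC CALCULUS

For a continuous cost $\rho\ge0$, let

$$\mathcal W_\rho(\mu,\mu')=\inf_\Gamma\int\rho\,d\Gamma\in[0,\infty],$$

where $\Gamma$ ranges over the couplings of $\mu$ and $\mu'$.

We use only textbook stochastic calculus: Itô's formula, Lévy's characterization of Brownian motion, and strong existence and uniqueness for SDEs. The last holds for all time when the coefficients are Lipschitz. When they are locally Lipschitz on an open set, it holds until the solution has left every compact subset of that set.

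## 3 PROBLEM FORMULATION

Fix $\gamma,\gamma_1,\epsilon,\beta>0$ and put $\sigma=\sqrt{\beta/\epsilon}$. The system (S39)–(S41), with generator (S46), reads

$$
\begin{aligned}
dx&=-\epsilon^{-1}\big[\nabla U(x)+\gamma(x-y)+\lambda\big]\,dt+\sigma\,dB,\\
dy&=\big[J(x+\lambda/\gamma)-y\big]\,dt,\\
d\lambda&=\gamma_1(x-y)\,dt,
\end{aligned}\tag{1}
$$

where $B$ is a standard Brownian motion in $\mathbb R^n$. We write $\mathcal L$ for the generator and $\mu p_t$ for the law at time $t$ when the initial law is $\mu$.

**Assumption A.** There are $L,m>0$ and $K\ge0$ such that, for all $x,x'$,

$$|\nabla U(x)-\nabla U(x')|\le L|x-x'|,\qquad x\cdot\nabla U(x)\ge m|x|^2-K.$$

This follows from the source's hypotheses (S48)–(S50). These say that $F_i\ge0$, that $\nabla F_i$ is $L$-Lipschitz, and that

$$x_i\cdot\nabla F_i(x_i)/2\ge\kappa\big(F_i(x_i)+z|x_i|^2/4\big)-F.$$

The constants $\kappa$ and $z$ are positive by (S121) and (S62), so we may take $m=\kappa z/2$ and $K=2N|F|$. We do not use the boundedness hypothesis (S51) or the parameter restrictions (S62) and (S111).

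## 4 CONVERGENCE ANALYSIS

### 4.1 CONTRACTION OF THE SDE

**Theorem 4.1.** *Under Assumption A there are a constant $c>0$ and a metric $\rho$ such that, for all probability measures $\mu,\mu'$ and all $t\ge0$,*

$$\mathcal W_\rho(\mu p_t,\mu'p_t)\le e^{-ct}\,\mathcal W_\rho(\mu,\mu').\tag{2}$$

*One can take*

$$\rho(w,w')=\big(1-e^{-k\|w-w'\|}\big)\big(D+V(w)+V(w')\big),\qquad c=\frac a4\cdot\frac{kR}{e^{kR}-1},$$

*with the norm (4), the quadratic form $V$ and constant $a$ of Lemma 5.1, and the constants $R,k,D$ in (6).*

*Proof.* The complete proof is in the Appendix. □

### 4.2 COMPARISON WITH THE ORIGINAL STATEMENT

Theorem 4.1 contains Theorem 5.2 of the source, whose factor $c^{-ct}$ is a misprint for $e^{-ct}$; see (S122). Our metric also measures the same convergence as the source's cost (S75). Up to constant factors, both equal

$$\min(|w-w'|,1)\,\big(1+|w|^2+|w'|^2\big).\tag{3}$$

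In particular, both dominate a positive multiple of $|w-w'|+|w-w'|^2$.

The source restates its theorem as Theorem 7.5, with a formula (S121) for the rate. The next proposition explains why our formula must differ. It is not used in the proof of Theorem 4.1, and its symbols are those of the source.

**Proposition 4.2.** *(i) No loss satisfies all of (S48)–(S51), so Theorem 7.5 of the source is vacuous as printed. (ii) If the hypothesis (S51), $|F_i|\le G$, is deleted and $G$ is kept as any fixed positive constant in the formulas, then contraction of the cost (S75) at the rate (S121) is false in general.*

*Proof.* (i) By (S48) and (S50), $x_i\cdot\nabla F_i(x_i)\ge\kappa z|x_i|^2/2-2F$. Hence both $\nabla F_i$ and $F_i$ are unbounded along every ray.

(ii) Take

$$N=M=\gamma=\gamma_1=\beta=\alpha_1=\alpha_2=1,\qquad F_1(x)=x^2/4,$$

with $L=1/2$, $\kappa=1/100$, $z=90$ and $F=1$. Then (S48)–(S50), (S62) and (S111) hold for all $\epsilon\le1/6$. Put $c=c_0/\epsilon$ with $0<c_0\le1$. The constants $R_1,C_1,\nu$ in (S78), (S107) and (S109) are bounded uniformly in $\epsilon$ and $c_0$. Each of the three entries in (S121) is therefore at least a fixed positive multiple of $1/\epsilon$. So (S121) allows $c=c_0/\epsilon$ for every sufficiently small $c_0$, independently of $\epsilon$.

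The SDE is now linear, with drift matrix

$$T=\begin{pmatrix}-3/(2\epsilon)&1/\epsilon&-1/\epsilon\\1&-1&1\\1&-1&0\end{pmatrix},\qquad\det T=-\frac1{2\epsilon}.$$

By (3), contraction at rate $c$ forces the difference of the means, $e^{tT}(w-w')$, to be $O(e^{-ct})$ for all $w,w'$. Every eigenvalue of $T$ then has modulus at least $c$, so $c^3\le1/(2\epsilon)$. This fails for $c=c_0/\epsilon$ when $\epsilon$ is small. □

The rate in Theorem 4.1 has not been optimized, and it deteriorates as the dimension grows or as $\epsilon\to0$.

## REFERENCES

Anonymous. A stochastic gradient Langevin dynamics algorithm for noise intrinsic federated learning. Manuscript submitted for double-blind review.

Martin Burger, Matthias J. Ehrhardt, Lorenz Kuger, and Lukas Weigand. Analysis of primal-dual Langevin algorithms. *arXiv:2405.18098*, 2024.

Andreas Eberle, Arnaud Guillin, and Raphael Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *The Annals of Probability*, 47(4):1982–2010, 2019a.

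Andreas Eberle, Arnaud Guillin, and Raphael Zimmer. Quantitative Harris-type theorems for diffusions and McKean–Vlasov processes. *Transactions of the American Mathematical Society*, 2019b. arXiv:1606.06012.

Martin Hairer and Jonathan C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011. arXiv:0810.2777.

Martin Hairer, Jonathan C. Mattingly, and Michael Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields*, 149:223–259, 2011.

Shan Huang and Xiaoyue Li. Exponential contraction for underdamped Langevin diffusions with superlinear forces. *arXiv:2608.10876*, 2026.

Torgny Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *The Annals of Probability*, 14(3):860–872, 1986.

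Pierre Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. *arXiv:2603.00773*, 2026.

Alessio Porretta. Decay rates of convergence for Fokker–Planck equations with confining drift. *Advances in Mathematics*, 2024. arXiv:2210.11090.

Guannan Qu and Na Li. On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 2019. arXiv:1803.01825.

Katharina Schuh. Global contractivity for Langevin dynamics with distribution-dependent forces and uniform in time propagation of chaos. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2024. arXiv:2206.03082.

Xinwei Zhang, Mingyi Hong, Sairaj Dhople, Wotao Yin, and Yang Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. *arXiv:2005.11418*, 2020.

## 5 APPENDIX

### 5.1 A QUADRATIC LYAPUNOV FUNCTION

Let $q=x+\lambda/\gamma$. This is the vector of messages that the nodes send to the server. Define a norm on the state space by

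$$\|w\|=|q|+4\ell|y|+\frac{2\ell}{\gamma_1}|\lambda|,\qquad \ell=\frac{L+\gamma}{\epsilon}+\frac{\gamma_1}{\gamma}.\tag{4}$$

**Lemma 5.1.** *There are a quadratic form $V$ and constants $b>0$, $\Lambda\ge2$ and $0<a\le\min\{\frac14,\frac{\gamma_1}{2\gamma}\}$ such that*

$$\mathcal LV\le b-aV,\qquad 2\|w\|^2\le V(w)\le\Lambda\|w\|^2.\tag{5}$$

*Proof.* Put

$$E=\frac\epsilon2|x|^2+\frac\gamma2|y|^2+\frac{|\lambda|^2}{2\gamma_1},\qquad P=m|x|^2+\gamma|x-y|^2,\qquad C=\max\Big\{\frac{2L^2+\epsilon\gamma_1}{m},\ \gamma+\frac{\epsilon\gamma_1}{\gamma}\Big\}.$$

Using $y\cdot Jq=y\cdot q$, Assumption A and Young's inequality, we get

$$
\begin{aligned}
\mathcal LE&=\tfrac12\beta n-x\cdot\nabla U(x)-\gamma|x-y|^2\le\tfrac12\beta n+K-P,\\
\mathcal L(\epsilon\,x\cdot\lambda)&=-|\lambda|^2-\lambda\cdot\big(\nabla U(x)+\gamma(x-y)\big)+\epsilon\gamma_1\,x\cdot(x-y)\\
&\le-\tfrac12|\lambda|^2+CP+2|\nabla U(0)|^2.
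\end{aligned}
$$

Let $V_0=E+\epsilon\,x\cdot\lambda/(2C)$. Since $\epsilon|x\cdot\lambda|\le\sqrt{\epsilon\gamma_1}\,E\le CE/2$, we have

$$\tfrac34E\le V_0\le2E\le(\epsilon+2\gamma)|x|^2+2\gamma|x-y|^2+|\lambda|^2/\gamma_1 .$$

Therefore $\mathcal LV_0\le b_0-P/2-|\lambda|^2/(4C)\le b_0-aV_0$, where

$$b_0=\frac{\beta n}2+K+\frac{|\nabla U(0)|^2}{C},\qquad a=\min\Big\{\frac m{2\epsilon+4\gamma},\ \frac14,\ \frac{\gamma_1}{4C}\Big\}.$$

The required bound on $a$ holds because $C\ge\gamma$. Since $V_0$ is positive definite, $V=AV_0$ and $b=Ab_0$ satisfy (5) for suitable $A$ and $\Lambda$. □

For explicit values, take $A=6(1/\epsilon+16\ell^2/\gamma+9\ell^2/\gamma_1)$ and $\Lambda=A(\epsilon+(\gamma+\gamma_1)/\ell^2)$. The first comes from Cauchy–Schwarz applied to $\|w\|\le|x|+4\ell|y|+3\ell|\lambda|/\gamma_1$. The second holds because $|x|$, $\ell|y|$ and $\ell|\lambda|/\gamma_1$ are each at most $\|w\|$.

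### 5.2 THE METRIC

Set

$$R=\sqrt{\frac{8b}a},\qquad k=\max\Big\{\frac{64\ell^2R}{a\sigma^2},\ \frac{\sqrt{8\Lambda}}R\Big\},\qquad D=R^2\,\frac{e^{kR}-1}{kR},\tag{6}$$

and

$$f(r)=1-e^{-kr},\qquad g(r)=\frac{rf'(r)}{f(r)}=\frac{kr}{e^{kr}-1},\qquad h=\frac D2+V.$$

The function $g$ is decreasing on $(0,\infty)$, with values in $(0,1)$. We have $kR\ge4$ and $Dg(R)=R^2$. The quantities in Theorem 4.1 are

$$\rho(w,w')=f(\|w-w'\|)\,\big(h(w)+h(w')\big),\qquad c=ag(R)/4.$$

Cauchy–Schwarz for the form $V$, together with $h\ge\sqrt{2DV}\ge R\sqrt{2V}$, bounds the derivative of $h$ in any direction $u$:

$$|\partial_uh(w)|\le2\sqrt{V(w)V(u)}\le\frac{\sqrt{2\Lambda}}R\,h(w)\|u\|\le\frac k2\,h(w)\|u\|.\tag{7}$$

**Lemma 5.2.** *The function $\rho$ is a metric.*

*Proof.* Only the triangle inequality needs proof. For three points, write $f_{ij}=f(\|w_i-w_j\|)$ and $h_i=h(w_i)$. The triangle inequality for the norm gives $f_{13}\le f_{12}+f_{23}-f_{12}f_{23}$. By (7), $\log h$ is $k$-Lipschitz, so $(1-f_{ij})h_i\le h_j$. Hence

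$$f_{13}h_1\le f_{12}h_1+f_{23}h_2,\qquad f_{13}h_3\le f_{23}h_3+f_{12}h_2 .$$

Adding these gives $\rho(w_1,w_3)\le\rho(w_1,w_2)+\rho(w_2,w_3)$. □

### 5.3 COUPLING OF TWO PROCESSES

For two states $w\ne w'$, write $\Delta$ for the difference of their coordinates, and put

$$r=\|w-w'\|,\qquad s=\frac{|\Delta q|}r\in[0,1],\qquad v=\frac{\Delta q}{2r},\qquad e=\big(v,\sqrt{1-|v|^2}\big)\in\mathbb R^{n+1}.$$

Let $\hat B=(B,B^0)$ be a Brownian motion in $\mathbb R^{n+1}$, independent of the initial pair $(w_0,w_0')$. Let $w$ solve (1) with noise $B$, and let $w'$ solve (1) with noise $B'$, where

$$dW=e\cdot d\hat B,\qquad dB'=dB-2v\,dW.\tag{8}$$

Since $|v|\le1/2$, the joint system has locally Lipschitz coefficients off the diagonal. It has a solution up to the time $\tau=\lim_j\tau_j$, where $\tau_j$ is the first time that $r\le1/j$ or $|w|+|w'|\ge j$. From time $\tau$ on, set $v=0$.

The increment $dB'$ consists of the first $n$ coordinates of $(I-2ee^{\mathsf T})\,d\hat B$, and this matrix is orthogonal. By Lévy's characterization, $W$ and $B'$ are Brownian motions. They satisfy

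$$d\langle W,B\rangle=v\,dt,\qquad d\langle W,B'\rangle=-v\,dt.\tag{9}$$

The drift of (1) is Lipschitz, so $w$ and $w'$ extend to all times as the continuous solutions driven by $B$ and $B'$. If $\tau<\infty$, continuity gives $w_\tau=w'_\tau$, and by uniqueness the two solutions agree afterwards.

**Lemma 5.3.** *Before time $\tau$,*

$$dr=\eta\,dt+\sigma s\,dW\qquad\text{with}\qquad\eta\le(8\ell s-a)\,r.\tag{10}$$

*Proof.* Substituting $x=q-\lambda/\gamma$ in (1) gives

$$d\Delta q=\delta\,dt+\frac\sigma r\,\Delta q\,dW,\qquad d\Delta y=(J\Delta q-\Delta y)\,dt,\qquad d\Delta\lambda=\gamma_1\Big(\Delta q-\Delta y-\frac{\Delta\lambda}\gamma\Big)dt,$$

where

$$\delta=-\frac1\epsilon\big[\nabla U(x)-\nabla U(x')+\gamma(\Delta q-\Delta y)\big]+\frac{\gamma_1}\gamma\Big(\Delta q-\Delta y-\frac{\Delta\lambda}\gamma\Big).$$

Thus $|\delta|\le\ell H$, where $H=|\Delta q|+|\Delta y|+|\Delta\lambda|/\gamma$.

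Let $Z>0$ be the stochastic exponential of $\int(\sigma/r)\,dW$. Variation of constants gives $\Delta q=Z\zeta$, where $\zeta$ is $C^1$ in time and $\dot\zeta=\delta/Z$. The function $|\zeta|$ is locally Lipschitz in time, so the product rule applies to $|\Delta q|=Z|\zeta|$, even where $\Delta q$ vanishes. The paths $\Delta y$ and $\Delta\lambda$ are also $C^1$. All three norms therefore have absolutely continuous drifts, bounded as follows:

$$
\begin{aligned}
d|\Delta q|&\le\ell H\,dt+\sigma s\,dW,\\
d|\Delta y|&\le\big(|\Delta q|-|\Delta y|\big)\,dt,\\
d|\Delta\lambda|&\le\gamma_1\big(|\Delta q|+|\Delta y|-|\Delta\lambda|/\gamma\big)\,dt.
\end{aligned}
$$

Adding with the weights in (4) gives $\eta\le8\ell|\Delta q|-\ell H$. Finally, $ar\le\ell H$, because $a\le1/4$ and $a\le\gamma_1/(2\gamma)\le\ell$. □

### 5.4 THE CONTRACTION RATE

*Proof of Theorem 4.1.* We may assume that the right side of (2) is finite. Start the pair $(w,w')$ from any coupling $\Gamma$ of $\mu$ and $\mu'$ with finite cost. Put

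$$S=V(w)+V(w'),\qquad G=D+S=h(w)+h(w'),\qquad \rho_t=f(r_t)G_t.$$

By (5), $S\ge r^2$, and the drift of $G$ is at most $2b-aS=a(R^2/4-S)$.

Before time $\tau$, we apply (9), and then (7) in the direction $(v,0,0)$, whose norm is $s/2$. This gives

$$\frac{d\langle r,G\rangle}{dt}=\sigma^2s\;v\cdot\big(\nabla_xh(w)-\nabla_xh(w')\big)\le\frac{\sigma^2k}4\,s^2G .$$

By Itô's formula, (10) and $f''=-kf'$, the drift $\mathcal K$ of $\rho_t$ satisfies

$$\mathcal K\le f'(r)\,G\Big[8\ell rs-\frac{\sigma^2k}4s^2-ar\Big]+af(r)\Big(\frac{R^2}4-S\Big).$$

Completing the square in $s$ and using (6) gives

$$8\ell rs-\frac{\sigma^2k}4s^2\le\frac{64\ell^2r^2}{\sigma^2k}\le\frac{ar^2}R.$$

Hence

$$\frac{\mathcal K}{af(r)}\le(D+S)\,g(r)\Big(\frac rR-1\Big)+\frac{R^2}4-S.\tag{11}$$

We bound the contributions of $D$ and $S$ to the first term. Since $g$ is decreasing, $(g(r)-g(R))(r-R)\le0$ for every $r>0$. Thus

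$$Dg(r)\Big(\frac rR-1\Big)\le R(r-R)\le\frac{r^2-R^2}2\le\frac{S-R^2}2 .$$

Since $u^2\le u+u^2/2+u^3/6\le e^u-1$ for $u\ge0$, we have $rg(r)\le1/k\le R/4$. Thus

$$Sg(r)\Big(\frac rR-1\Big)\le\frac S4 .$$

Inserting both bounds in (11) yields

$$\mathcal K\le-\frac a4f(r)\,(R^2+S)\le-\frac a4g(R)f(r)\,(D+S)=-c\rho_t .$$

So $e^{ct}\rho_t$, stopped at $\tau_j$, has non-positive drift, and its stochastic integrands are bounded on bounded time intervals. Taking expectations gives

$$e^{ct}\,\mathbb E\big[\rho_t\mathbf 1_{\{t<\tau_j\}}\big]\le\mathbb E\big[e^{c(t\wedge\tau_j)}\rho_{t\wedge\tau_j}\big]\le\int\rho\,d\Gamma .$$

Let $j\to\infty$, and recall that $\rho_t=0$ for $t\ge\tau$. Since $(w_t,w_t')$ couples $\mu p_t$ and $\mu'p_t$, monotone convergence gives

$$\mathcal W_\rho(\mu p_t,\mu'p_t)\le\mathbb E\rho_t\le e^{-ct}\int\rho\,d\Gamma .$$

Taking the infimum over $\Gamma$ proves (2), and $\rho$ is a metric by Lemma 5.2. □
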